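# THE PRICE OF COMPLETE ROBUSTIFICATION IN UNCONSTRAINED QUADRATIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strictly convex quadratic problem with a parameter in its linear and constant terms is modified by a convex, parameter-independent penalty. The aim is to make the original objective, evaluated at the modified solution, constant on an open set of parameters. Under a rank condition, the constant is shown to be at least the supremum of an explicit function $\Phi$ over that set. This bound is attained in two cases: on all small balls around a noncritical point of $\Phi$ if the data are of class $C^4$, and on all bounded open sets if the coupling is bilinear, the objective is convex in the parameter and the value function is concave. The second case rests on a transformation of penalties which also applies to a class of nonquadratic convex objectives. Partial reductions of the sensitivity are treated as well, and explicit examples are given.

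2020 *Mathematics Subject Classification.* Primary 90C31; Secondary 90C25, 49L20.

*Key words and phrases.* robustification, parametric optimization, proximal map, eikonal equation.

## 1 Introduction

We study the parametric problem

$$\min_{x\in\mathbb R^n} f(x,p)=\tfrac12x^\top Qx+b(p)^\top x+c(p),\qquad p\in\mathbb R^m, \tag{1.1}$$

with solution $x(p)$ and value function $F(p)$. The matrix $Q$ is symmetric positive definite, $b$ and $c$ are of class $C^2$, and the Jacobian $B=b_p(p)$ has rank $m$. For a convex penalty $R$, let $\tilde x_R(p)$ solve

$$\min_{x\in\mathbb R^n} f(x,p)+R(x). \tag{1.2}$$

The cost actually incurred by this solution is $\widehat F_R(p)=f(\tilde x_R(p),p)$.

Bernauer and Griesse [3] proposed $R(x)=\frac\beta2\|f_p(x,p_0)\|^2$ in order to make this cost, which we then call $\widehat F_\beta$, less sensitive at a reference parameter $p_0$. They had in mind a production process whose output quality should not fluctuate with $p$. They proved that $\nabla\widehat F_\beta(p_0)\to0$ and $\widehat F_\beta(p_0)\to\Phi(p_0)$ as $\beta\to\infty$, where

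$$\Phi(p)=F(p)+\tfrac12\nabla F(p)^\top\bar B^{-1}\nabla F(p),\qquad \bar B=B^\top Q^{-1}B. \tag{1.3}$$

This is a first order effect at a single point. Elsewhere the sensitivity may even grow, see Section 6.1.

We ask whether another penalty can remove the fluctuation altogether, and at what price. For a nonempty open set $P\subset\mathbb R^m$, put

$$E^*(P)=\inf\{E:\ \widehat F_R\equiv E\text{ on }P\text{ for some convex penalty }R\},$$

with $\inf\emptyset=\infty$. Our main result is the formula

$$E^*(P)=\sup_{p\in P}\Phi(p). \tag{1.4}$$

The inequality "$\ge$" always holds. We prove equality, with the infimum attained, in two cases:

(a) $b,c\in C^4$, and $P$ is a sufficiently small ball around a point $p_0$ with $\nabla\Phi(p_0)\neq0$;

(b) $b$ is affine, $c$ is convex, $F$ is concave, and $P$ is any bounded open set.

In these cases a constant cost on all of $P$ is no more expensive than a vanishing gradient at the worst point of $\overline P$. Case (b) contains the quadratic example of [3]. For jointly quadratic $f$ and balls around a critical point of $F$, its curvature conditions are also necessary for (1.4).

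To treat (b), we show that for every penalty $w$ with minimum zero, the *penalized* value $\min_x[f(x,p)+w(x)]$ is the *true* cost produced by another, explicitly given penalty. This remains valid when the quadratic term in (1.1) is replaced by any strictly convex, superlinear $C^1$ function, although we then make no claim that the new penalty is convex.

Let us relate this to earlier work. Robust optimization [2] fixes one decision for all $p$, and the resulting loss is known as the price of robustness [4]. Here, as in [3], the decision follows the parameter. Convexity of $R$ keeps (1.2) strongly convex and ensures that $\tilde x_R$ varies no faster than $x$ in the $Q$-norm.

The second connection is with the eikonal equation. For $f=\frac12\|x-p\|^2$ one has $\widehat F_R=\frac12\|\nabla u\|^2$, where $u$ is the Moreau envelope of $R$. These envelopes are exactly the convex functions with 1-Lipschitz gradient [9]. Uniqueness results for this equation are due to Boulmezaoud, Cieutat and Daniilidis [5] and, in proximal form, to Vilches [12]. By [5] and the recent work of Boulmezaoud, Daniilidis and Lê [6], solutions which are bounded below are convex and $C^1$ if the right-hand side is convex; [6] also contains an existence result. We need in addition the Lipschitz bound with constant one (Remark 3.3) and the least feasible level on a given set. In case (a), the right-hand side need not be convex.

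Section 2 collects basic facts, and Section 3 establishes (1.4). Section 4 examines the role of the hypotheses. Optimal penalties for a partial reduction of the sensitivity are derived in Section 5, and Section 6 contains examples. The two longer proofs are placed in the appendix.

A *penalty* is a proper, lower semicontinuous function $\mathbb R^n\to(-\infty,\infty]$. We write $\langle x,y\rangle_Q=x^\top Qy$, with norm $\|\cdot\|_Q$. Other norms are Euclidean. Partial derivatives such as $f_p$ are row vectors.

## 2 Preliminaries

Unless stated otherwise, we work under the following hypotheses.

**Assumption 2.1.** (1) *$Q$ is symmetric positive definite, and $b,c\in C^2$.*
(2) *$B=b_p(p)$ has rank $m$ at all parameters under consideration.*

With $x(p)=-Q^{-1}b(p)$, we have

$$f(x,p)=F(p)+\tfrac12\|x-x(p)\|_Q^2,\qquad f_p^\top(x,p)=\nabla F(p)+B^\top(x-x(p)). \tag{2.1}$$

For $s\in\mathbb R^m$, define

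$$\Phi(p,s)=\min\{f(x,p):\ f_p^\top(x,p)=s\}, \tag{2.2}$$

and let $y(p,s)$ be the minimizer. By (2.1), it is the $Q$-orthogonal projection of $x(p)$ onto an affine subspace, which gives the following formulas.

**Proposition 2.2.** *With $\gamma=s-\nabla F(p)$,*

$$y(p,s)=x(p)+Q^{-1}B\bar B^{-1}\gamma,\qquad \Phi(p,s)=F(p)+\tfrac12\gamma^\top\bar B^{-1}\gamma .$$

*In particular, $\Phi(p,0)=\Phi(p)$.*

### 2.1. Convex Penalties.

Let $R$ be a convex penalty and $d(p)=x(p)-\tilde x_R(p)$. Then $\widehat F_R=F+\frac12\|d\|_Q^2$, and the optimality condition for (1.2) reads $Qd(p)\in\partial R(\tilde x_R(p))$. Monotonicity of $\partial R$ yields

$$\|d(p)-d(q)\|_Q^2\le\langle d(p)-d(q),\,x(p)-x(q)\rangle_Q . \tag{2.3}$$

For the converse direction we use a standard construction, cf. [10, 11].

**Lemma 2.3.** *Let $(\zeta_i,d_i,r_i)_{i\in\mathcal I}$ be a nonempty family in $\mathbb R^n\times\mathbb R^n\times\mathbb R$ with*

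$$r_j-r_i-\langle d_i,\zeta_j-\zeta_i\rangle_Q\ge0\quad\text{for all } i,j. \tag{2.4}$$

*Then there is a convex penalty $R$ such that $\tilde x_R(p)=\zeta_i$ whenever $x(p)=\zeta_i+d_i$.*

*Proof.* Put $R(x)=\sup_i\,[r_i+\langle d_i,x-\zeta_i\rangle_Q]$. By (2.4), $R(\zeta_i)=r_i$, and therefore $Qd_i\in\partial R(\zeta_i)$. ☐

### 2.2. Nonquadratic Objectives.

Some of our results hold in a wider setting.

**Assumption 2.4.** *We have $f(x,p)=h(x)+b(p)^\top x+c(p)$, where $b,c\in C^2$, the function $h\in C^1(\mathbb R^n)$ is strictly convex, and $h(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.*

Then $F(p)=c(p)-h^*(-b(p))$ is of class $C^1$, where $h^*$ is the convex conjugate. If $B$ has rank $m$, then (2.2) still defines $\Phi(p,s)$ and $y(p,s)$. We denote the Bregman distance by $D_h(z,x)=h(z)-h(x)-\nabla h(x)^\top(z-x)\ge0$.

A penalty $R$, convex or not, is said to *realize* a function $G$ on a set $P$ if, for each $p\in P$, problem (1.2) is solvable and *every* solution $\tilde x$ satisfies $f(\tilde x,p)=G(p)$.

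## 3 Main Results

We start with a lower bound for all convex penalties.

**Theorem 3.1.** *Let $R$ be a convex penalty, and let $\widehat F_R$ be differentiable at $p$ with gradient $s$. Then*

$$\widehat F_R(p)\ \ge\ \Phi(p,s)+\tfrac14\|\tilde x_R(p)-y(p,s)\|_Q^2 . \tag{3.1}$$

*Consequently, $E^*(P)\ge\sup_P\Phi$ for every nonempty open set $P$.*

*Proof.* Put $\gamma=s-\nabla F(p)$, $e=\bar B^{-1}\gamma$ and $v=x_p(p)e$. By Proposition 2.2, $v=x(p)-y(p,s)$ and $\|v\|_Q^2=\gamma^\top e$.

By (2.3), the quotients $(d(p+te)-d(p))/t$ are bounded as $t\downarrow0$, and any cluster point $a$ satisfies $\|a\|_Q^2\le\langle a,v\rangle_Q$. Since $\frac12\|d\|_Q^2$ has gradient $\gamma$ at $p$, we also have $\langle d(p),a\rangle_Q=\gamma^\top e=\|v\|_Q^2$. Hence, with $d=d(p)$,

$$\tfrac12\|d-v\|_Q^2\le\|d-a\|_Q^2+\|a-v\|_Q^2\le\|d\|_Q^2-\|v\|_Q^2=2\big(\widehat F_R(p)-\Phi(p,s)\big).$$

As $d-v=y(p,s)-\tilde x_R(p)$, this is (3.1). The last claim is the case $s=0$. ☐

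The next theorem converts penalized values into true costs.

**Theorem 3.2.** *Let Assumption 2.4 hold, and let $w\ge0$ be a penalty which has a zero. Let $R$ be the lower semicontinuous hull of*

$$R_0(x)=\inf_{\xi(0)=x}\int_0^\infty\Big[w(\xi-\dot\xi)+D_h(\xi-\dot\xi,\xi)\Big]dt, \tag{3.2}$$

*where $\xi$ ranges over locally absolutely continuous curves in $\mathbb R^n$. Then $R$ is a penalty, and it realizes*

$$\tilde F_w(p)=\min_x\,[f(x,p)+w(x)]$$

*on $\mathbb R^m$. If $h$ is quadratic and $w$ is convex, then $R$ is convex.*

The proof is in Appendix A.1. Note that $R$ depends neither on $b$ nor on $c$.

**Remark 3.3.** Take $f=\frac12\|x-p\|^2$ and use Moreau's characterization of envelopes quoted in the introduction. It follows that every convex function with 1-Lipschitz gradient and minimum zero equals $\frac12\|\nabla u\|^2$ for some convex $u$ with 1-Lipschitz gradient.

We now choose $w$ so as to obtain a prescribed cost.

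**Theorem 3.4.** *Let Assumption 2.4 hold with $b$ affine and $B$ of rank $m$. Let $G\in C^1(\mathbb R^m)$ be such that $c-G$ is convex and*

$$\Delta(p)=G(p)-\Phi(p,\nabla G(p))$$

*has a zero. Then some penalty $R$ realizes $G$ on $\{\Delta\ge0\}$. If $h$ is quadratic and $G-F$ is convex, then $R$ can be chosen as a convex function of $f_p(x,p_0)$, for any fixed $p_0$.*

*Proof.* Define

$$\bar f(x,q)=\min_{\nu\in\ker B^\top}f(x+\nu,q),\qquad \varphi(x)=\sup_{q\in\mathbb R^m}[G(q)-\bar f(x,q)],\qquad w=\max\{\varphi,0\}.$$

Each $\bar f(\cdot,q)$ is finite and convex, hence continuous, so $w$ is lower semicontinuous. From $f(x,p)+w(x)\ge\bar f(x,p)+\varphi(x)\ge G(p)$ we get $\tilde F_w\ge G$.

Fix $p$ and let $y=y(p,\nabla G(p))$. The feasible set in (2.2) is $y+\ker B^\top$, so $\bar f(y,p)=f(y,p)$. Since $b$ is affine, $\bar f(y,q)-f(y,q)$ does not depend on $q$, and thus vanishes identically. The function $q\mapsto G(q)-f(y,q)$ is concave and stationary at $p$. Therefore

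$$\varphi(y)=\max_q\,[G(q)-f(y,q)]=\Delta(p). \tag{3.3}$$

It follows that $w$ has a zero, and that $f(y,p)+w(y)=G(p)$ if $\Delta(p)\ge0$. So $\tilde F_w=G$ on $\{\Delta\ge0\}$, and Theorem 3.2 proves the first claim.

Now let $h(x)=\frac12x^\top Qx$. For each $x$ there is a unique parameter $\theta(x)$ with $B^\top x(\theta(x))=B^\top x$, and $\theta$ is an affine function of $B^\top x$. By (2.1), $\bar f(x,q)=F(q)+\frac12(q-\theta(x))^\top\bar B(q-\theta(x))$. Hence

$$\varphi(x)=\sup_{e\in\mathbb R^m}\big[(G-F)(\theta(x)+e)-\tfrac12e^\top\bar Be\big].$$

If $G-F$ is convex, then so are $\varphi$, $w$ and $R$. The integrand in (3.2) is now $w(\xi-\dot\xi)+\frac12\|\dot\xi\|_Q^2$, which is invariant under translation of $\xi$ by $\ker B^\top$. Thus $R$ depends only on $f_p^\top(x,p_0)=B^\top x+\nabla c(p_0)$. ☐

We can now determine the price of a constant cost in problem (1.1).

**Theorem 3.5.** (a) *Let $b,c\in C^4$ and $\nabla\Phi(p_0)\ne0$. There is $\varepsilon_0>0$ such that (1.4) holds for every open ball $P$ with center $p_0$ and radius less than $\varepsilon_0$.*

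(b) *Let $b$ be affine, $c$ convex and $F$ concave. Then (1.4) holds for every nonempty bounded open set $P$.*

*In both cases the infimum $E^*(P)$ is attained.*

*Proof.* By Theorem 3.1, it suffices to realize the constant $E=\max_{\overline P}\Phi$ by a convex penalty. For (a), this is done in Appendix A.2. For (b), take $G\equiv E$ in Theorem 3.4. Both $c-G$ and $G-F$ are convex, and $\Delta=E-\Phi$ is nonnegative on $P$ and has a zero in $\overline P$. ☐

By (3.1) and continuity, every optimal penalty satisfies $\tilde x_R(p^*)=y(p^*,0)$ at each maximizer $p^*$ of $\Phi$ over $\overline P$. This is the limit as $\beta\to\infty$ of the solution proposed in [3] for the reference parameter $p^*$.

## 4 Dependence on the Assumptions

Near critical points, (1.4) can fail on arbitrarily small balls. For jointly quadratic objectives, Theorem 3.5 (b) describes exactly when it holds there.

**Theorem 4.1.** *Let $b$ be affine, $c$ quadratic and $\nabla F(p_0)=0$. Let $P$ be a bounded open neighborhood of $p_0$ which is symmetric about $p_0$. Then (1.4) holds if and only if $c$ is convex and $F$ is concave.*

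*Proof.* Only necessity remains to be shown. Let $p_0=0$ and $M=-\nabla^2F$, so that $\nabla^2c=\bar B-M$ and

$$\Phi(p)=F(0)+\tfrac12p^\top(M\bar B^{-1}M-M)p .$$

Let $\pm p^*$ maximize $\Phi$ over $\overline P$. If (1.4) holds, there are convex penalties $R_j$ with constant costs $E_j\to\Phi(p^*)$ on $P$. Inequality (3.1) with $s=0$ extends to $\overline P$ by continuity. It shows that $d_j=x-\tilde x_{R_j}$ satisfies

$$d_j(\pm p^*)\to\mp Q^{-1}B\bar B^{-1}Mp^*.$$

Passing to the limit in (2.3) for the pair $\pm p^*$ gives $p^{*\top}M\bar B^{-1}Mp^*\le p^{*\top}Mp^*$, that is, $\Phi(p^*)\le\Phi(0)$. So $0$ is a local maximizer of $\Phi$, and $M\bar B^{-1}M\preceq M$. The eigenvalues $\mu$ of $\bar B^{-1/2}M\bar B^{-1/2}$ therefore satisfy $\mu^2\le\mu$, which means $0\preceq M\preceq\bar B$. ☐

For $n=m$ the price may be infinite, see Section 6.3. If $b$ is affine, one spare variable rules this out.

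**Theorem 4.2.** *If $b$ is affine, $n>m$ and $P$ is bounded, then $E^*(P)<\infty$.*

*Proof.* Choose $\nu\in\ker B^\top$ with $\|\nu\|_Q=1$. It is $Q$-orthogonal to $\eta_p=x(p)-x(0)$. For large $E$ and $p$ in a ball containing $P$, set

$$\omega_p=\big(2E-2F(p)-\tfrac14\|\eta_p\|_Q^2\big)^{1/2},\qquad d_p=\tfrac12\eta_p+\omega_p\nu,$$

$$\zeta_p=x(p)-d_p,\qquad r_p=\tfrac18\|\eta_p\|_Q^2-\tfrac12\omega_p^2 .$$

The left side of (2.4) equals $\frac18(q-p)^\top\bar B(q-p)-\frac12(\omega_q-\omega_p)^2$. It is nonnegative for large $E$, because $\nabla\omega=O(E^{-1/2})$ on the ball. Lemma 2.3 gives a convex penalty with $\widehat F_R(p)=F(p)+\frac12\|d_p\|_Q^2=E$. ☐

We have no general formula for $E^*(P)$ in the cases where it is finite and (1.4) fails.

## 5 Strategies for the Choice of $R$

Strategy (S0) of [3] selects the cheapest $\beta$ that reduces the sensitivity at $p_0$ by a factor $\alpha$. We solve this problem over all convex penalties, and then impose the reduction at all parameters at once. With $g=\nabla F(p_0)$, we recall from [3, Proposition 2.5] that

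$$\widehat F_\beta(p_0)=F(p_0)+\tfrac12\beta^2g^\top\bar B(I+\beta\bar B)^{-2}g,\qquad \nabla\widehat F_\beta(p_0)=(I+2\beta\bar B)(I+\beta\bar B)^{-2}g. \tag{5.1}$$

For $g\ne0$, the first expression increases strictly with $\beta$, and the norm of the second decreases strictly.

**Theorem 5.1.** *Let $g\neq0$ and $0<\alpha<1$. Choose $\beta>0$ such that $s=(I+\beta\bar B)^{-1}g$ has norm $\alpha\|g\|$. Among all convex penalties for which $\nabla\widehat F_R(p_0)$ exists and has norm at most $\alpha\|g\|$, the least value of $\widehat F_R(p_0)$ is $\widehat F_\beta(p_0)$. It is attained by the indicator function of $\{x: f_p^\top(x,p_0)=s\}$. Every feasible penalty from [3] is strictly more expensive.*

*Proof.* We have $\bar B^{-1}(s-g)+\beta s=0$, so $s$ minimizes the convex function $\Phi(p_0,\cdot)$ over the ball of radius $\alpha\|g\|$. By Proposition 2.2 and (5.1), $\Phi(p_0,s)=\widehat F_\beta(p_0)$. Theorem 3.1 now gives the lower bound.

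For the indicator function, $\tilde x_R(p)$ is the projection of $x(p)$ onto a fixed affine subspace. Hence $\tilde x_R(p_0)=y(p_0,s)$, and $f_x$ annihilates the derivative of $\tilde x_R$, so that $\nabla\widehat F_R(p_0)=s$.

Finally, $\|\nabla\widehat F_\beta(p_0)\|>\|s\|$ by (5.1). A feasible weight must therefore exceed $\beta$. ☐

For $m=1$, the increase of the cost is $(1-\alpha)(\Phi-F)(p_0)$ under (S0), while the optimal increase is $(1-\alpha)^2(\Phi-F)(p_0)$.

**Theorem 5.2.** *Let Assumption 2.4 hold with $b$ affine, $B$ of rank $m$ and $c$ convex. Suppose that $F$ attains its maximum $F^*$. For $0\le\alpha\le1$, put $G_\alpha=\alpha F+(1-\alpha)F^*$.*

(a) *Some penalty realizes $G_\alpha$ on $\mathbb R^m$. It can be chosen convex if $h$ is quadratic and $F$ is concave.*

(b) *If $F$ is concave, then every locally Lipschitz function $G\ge F$ with $\|\nabla G\|\le\alpha\|\nabla F\|$ a.e. satisfies $G\ge G_\alpha$.*

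The cost $f(\chi(p),p)$ of any feedback law $\chi$ is at least $F(p)$. So for concave $F$, a single penalty is optimal at every $p$ simultaneously, among all locally Lipschitz feedback laws that achieve this reduction.

*Proof.* (a) The function $c-G_\alpha=\alpha\,h^*(-b)+(1-\alpha)(c-F^*)$ is convex. Let $y=y(p,\nabla G_\alpha(p))$. By the multiplier rule, $f_x^\top(y,p)$ lies in the range of $B$. Hence $f_x(y,q)=0$, and so $f(y,q)=F(q)$, for some $q$. Formula (3.3), whose derivation did not use a zero of $\Delta$, gives $\Delta(p)\ge G_\alpha(q)-F(q)\ge0$. At a maximizer $p^*$ of $F$ we have $\Delta(p^*)\le G_\alpha(p^*)-F(p^*)=0$. Since $G_\alpha-F=(1-\alpha)(F^*-F)$, Theorem 3.4 proves both claims.

(b) Let $\dot q=\nabla F(q)$ and $q(0)=p$. By concavity, $\frac{d}{dt}\frac12\|q-p^*\|^2\le F(q)-F^*$. Thus $q$ exists for all $t\ge0$, and the nondecreasing function $F(q(t))$ tends to $F^*$.

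On any ball, $G$ is Lipschitz with constant $\alpha\sup\|\nabla F\|$. Since $\nabla F$ is continuous, $\frac{d}{dt}G(q)\le\alpha\|\nabla F(q)\|^2=\alpha\frac{d}{dt}F(q)$ for almost all $t$. Therefore

$$G(p)-\alpha F(p)\ge G(q(t))-\alpha F(q(t))\ge(1-\alpha)F(q(t))\to(1-\alpha)F^*. \qquad ☐$$

## 6 Examples

### 6.1. The Quadratic Example of [3].

Let $f(x,p)=x_1^2+x_2^2-p\,\sigma+p+p^2$, where $\sigma=x_1+2x_2$. Then

$$\bar B=\tfrac52,\qquad F(p)=p-\tfrac14p^2,\qquad \Phi(p)=1-\tfrac45\big(1-\tfrac p2\big)^2 .$$

For $P=(-1,1)$, Theorem 3.5 (b) gives $E^*(P)=4/5$. An optimal penalty is $R(x)=\rho(\sigma)$, where $\rho=\infty$ for $\sigma>3$ and

$$\rho'(\sigma)=\frac\sigma{10}-\frac12-\frac12\sqrt{\frac{(3-\sigma)(7-\sigma)}5}\qquad\text{for }\sigma\le3 .$$

Indeed, $\rho'$ is increasing. For fixed $\sigma$ the minimum of $x_1^2+x_2^2$ is $\sigma^2/5$, so for $p\le1$ the optimality condition is $\frac25\sigma+\rho'(\sigma)=p$. Removing the square root turns it into $\frac15\sigma^2-p\sigma+p+p^2=\frac45$.

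In comparison, $F$ ranges over $[-5/4,3/4]$ on $\overline P$, and the best fixed decision has worst-case cost $6/5$. The penalty of [3] with $p_0=0$ gives

$$\widehat F_\beta(p)=F(p)+\tfrac15t^2\big(1-\tfrac52p\big)^2,\qquad t=\frac{5\beta}{2+5\beta}.$$

Thus $\widehat F_\beta(1)-\widehat F_\beta(0)\ge3/4$ for all $\beta$, and the sensitivity at $p=1$ rises from $\frac12$ to $\frac12+\frac32t^2$. Table 6.1 compares the strategies at $p_0$.

Table 6.1. Increase of the cost at $p_0=0$ for a reduction of the sensitivity by the factor $\alpha$.

| $\alpha$ | 0.9 | 0.7 | 0.5 | 0.3 | 0.1 |
|---|---|---|---|---|---|
| Strategy (S0) of [3] | 0.020 | 0.060 | 0.100 | 0.140 | 0.180 |
| Theorem 5.1 | 0.002 | 0.018 | 0.050 | 0.098 | 0.162 |

### 6.2. An Example with Several Parameters.

Let $b$ be affine and $F(p)=F^*-\frac12(p-p^*)^\top M(p-p^*)$ with $0\preceq M\prec\bar B$. Put $S=\big((1-\alpha)\bar B^{-1/2}M\bar B^{-1/2}\big)^{1/2}$ and

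$$R(x)=\tfrac12\eta^\top S(I-S)^{-1}\eta,\qquad \eta=\eta(x)=\bar B^{-1/2}f_p^\top(x,p^*).$$

The map $\eta$ is an isometric coordinate on $x(p^*)+\operatorname{range}(Q^{-1}B)$, equipped with the $Q$-norm. We have $\eta(x(p))=-\bar B^{1/2}(p-p^*)$ and $\eta(\tilde x_R(p))=(I-S)\,\eta(x(p))$. Hence

$$\widehat F_R(p)-F(p)=\tfrac12\|S\eta(x(p))\|^2=(1-\alpha)(F^*-F(p)),$$

and $R$ is optimal in the sense of Theorem 5.2. It differs from the penalty of [3] by using a matrix weight and by taking the worst parameter as the reference.

### 6.3. A Least-Squares Example.

Let $n=m=1$ and $f(x,p)=\frac12(x-p)^2+\frac12p^2$, so that $F(p)=\frac12p^2$ and $\Phi(p)=p^2$. A constant cost $E$ requires $d(p)^2=2E-p^2$. If $0\in P$, then $|d|$ has a strict local maximum at $0$. This is impossible, since $d$ is monotone by (2.3). Hence $E^*(P)=\infty$. On small intervals around any $p_0\ne0$, Theorem 3.5 (a) gives $E^*(P)=\sup_Pp^2$.

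## A Proofs

### A.1. Proof of Theorem 3.2.

We apply dynamic programming both backward and forward in time, an idea from the theory of semicontinuous solutions of Hamilton–Jacobi equations [1, 8].

The function $R_0$ is nonnegative, and constant curves show that it vanishes at the zeros of $w$. So $R$ is a nonnegative penalty, and (1.2) is solvable. If $h$ is quadratic and $w$ is convex, the integrand in (3.2) is convex in $(\xi,\dot\xi)$, and hence $R_0$ and $R$ are convex.

Fix $p$, and write $\ell=f(\cdot,p)$ and $S=\ell+R_0$. Let $\mu=\min(\ell+w)=\tilde F_w(p)$ be attained at $z^*$, and let $\tilde x$ minimize $\ell+R$. Since $\ell+R$ is the lower semicontinuous hull of $S$, there are points $x_j\to\tilde x$ with $S(x_j)\to S_*:=\inf S$. We must show that $\ell(\tilde x)=\mu$.

Along any curve, $D_h(\xi-\dot\xi,\xi)=\ell(\xi-\dot\xi)-\ell(\xi)+\frac d{dt}\ell(\xi)$. The part of the integral in (3.2) over $[0,T]$ thus equals

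$$I_T(\xi)+\ell(\xi(T))-\ell(\xi(0)),\qquad I_T(\xi)=\int_0^T\big[(\ell+w)(\xi-\dot\xi)-\ell(\xi)\big]dt. \tag{A.1}$$

*Step 1: $\ell(\tilde x)\le\mu$.* The curve $\xi(t)=z^*+e^{t-T}(x_j-z^*)$ satisfies $\xi-\dot\xi=z^*$ and $\xi(T)=x_j$. Continuing it after time $T$ by arbitrary curves from $x_j$, we obtain from (A.1) that $S_*\le S(\xi(0))\le I_T(\xi)+S(x_j)$. As $j\to\infty$, this becomes

$$0\le\int_0^T\big[\mu-\ell\big(z^*+e^{t-T}(\tilde x-z^*)\big)\big]dt .$$

Divide by $T$ and let $T\downarrow0$.

*Step 2: $\ell(\tilde x)\ge\mu$.* Choose curves $\xi_j$ starting at $x_j$ whose cost in (3.2) is at most $R_0(x_j)+1/j$. The cost after time $T$ is at least $R_0(\xi_j(T))$, so (A.1) gives

$$I_T(\xi_j)\le S(x_j)+1/j-S_*\qquad\text{for all }T\ge0. \tag{A.2}$$

The right side tends to zero.

Suppose that $\ell(\tilde x)<\mu$. Then $\ell\le\mu-\delta$ on a closed ball $U$ of radius $r$ about $\tilde x$, for some $\delta,r>0$. For $x\in U$ and any $z$, the difference $(\ell+w)(z)-\ell(x)$ is at least $\delta$, and also at least $\ell(z)-\mu$. As $\ell$ is superlinear, there is $\kappa>0$ with

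$$(\ell+w)(z)-\ell(x)\ge\kappa\,(1+\|z-x\|)\qquad\text{for all }x\in U,\ z\in\mathbb R^n .$$

For large $j$ we have $\|x_j-\tilde x\|\le r/2$. Let $T_j$ be the smaller of $1$ and the first time at which $\xi_j$ reaches $\partial U$. Then

$$I_{T_j}(\xi_j)\ge\kappa\int_0^{T_j}(1+\|\dot\xi_j\|)\,dt\ge\kappa\min\{1,r/2\},$$

which contradicts (A.2). ☐

### A.2. Proof of Theorem 3.5 (a).

After the substitution $x\mapsto Q^{1/2}x$, we may assume $Q=I$. We solve an eikonal equation near the worst parameter and then verify (2.4).

*Step 1: Extension of $F$.* For $z$ near $z_0=x(p_0)$, the implicit function theorem gives a $C^3$ solution $\pi(z)$ of $b_p(\pi)^\top(z-x(\pi))=0$. For $p$ near $p_0$, it satisfies $\pi(x(p))=p$ and $\pi_z(x(p))=-\bar B^{-1}B^\top$. Put

$$\mathcal F=F\circ\pi\in C^3,\qquad \Psi=\mathcal F+\tfrac12\|\nabla\mathcal F\|^2\in C^2 .$$

Then $\mathcal F(x(p))=F(p)$ and $\Psi(x(p))=\Phi(p)$. By (1.3), every critical point of $F$ is critical for $\Phi$. Hence $\nabla F(p_0)\neq0$, and so $\nabla\mathcal F(z_0)\ne0$.

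*Step 2: A family of Cauchy problems.* For $a$ near $z_0$, let $g=-\nabla\mathcal F(a)$ and $V=\Psi(a)-\mathcal F$. Then $V(a)=\frac12\|g\|^2$ and $\nabla V(a)=g$. Consider

$$\tfrac12\|\nabla u\|^2=V,\qquad u(a+\eta)=\tfrac14\|\eta\|^2\ \text{ for small }\eta\perp g,\qquad\nabla u(a)=g. \tag{A.3}$$

This problem is noncharacteristic, so the method of characteristics [7, Section 3.2] gives a local $C^2$ solution. Its gradient $d=\nabla u$ is obtained from

$$\dot z=d,\quad \dot d=-\nabla\mathcal F(z),\qquad z(0)=a+\eta,\quad d(0)=\tfrac12\eta+\big(2V(a+\eta)-\tfrac14\|\eta\|^2\big)^{1/2}\frac g{\|g\|}.$$

Express $\eta$ in an orthonormal frame of $g^\perp$ which is $C^2$ in $a$. The map $(t,\eta,a)\mapsto(z,a)$ is then a local $C^2$ diffeomorphism at $(0,0,z_0)$. Consequently, $d$ is a $C^2$ function of $(z,a)$ on a fixed neighborhood of $(z_0,z_0)$. All estimates below are therefore uniform in $a$.

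Let $N=I-\nabla^2u$. Differentiating the equation gives $Nd=d-\nabla V$, and in particular $N(a)g=0$. Together with the data in (A.3), this shows that $N(a)$ is one half of the orthogonal projector onto $g^\perp$. Moreover,

$$d^\top Nd=\tfrac12\|d\|^2-\tfrac12\|\nabla V\|^2+\tfrac12\|Nd\|^2=\Psi(a)-\Psi(z)+\tfrac12\|Nd\|^2 .$$

Both $Nd$ and $d-g$ are $O(\|z-a\|)$. With the affine function $\lambda(z)=\nabla\Psi(a)^\top(a-z)$, we conclude that

$$N(z)g=O(\|z-a\|),\qquad g^\top N(z)g=\lambda(z)+O(\|z-a\|^2). \tag{A.4}$$

*Step 3: Choice of $a$.* Let $P$ have a small radius $\varepsilon$, let $p^*$ maximize $\Phi$ over $\overline P$, and take $a=x(p^*)$. As $\nabla\Phi\ne0$ near $p_0$, the point $p^*$ lies on $\partial P$, and $\nabla\Phi(p^*)$ is a positive multiple of $p^*-p_0$. For $p\in\overline P$ we have $(p^*-p_0)^\top(p^*-p)\ge\frac12\|p-p^*\|^2$, and thus

$$\lambda(x(p))=\nabla\Phi(p^*)^\top(p^*-p)+O(\|p-p^*\|^2)\ge\Big(\frac{\|\nabla\Phi(p^*)\|}{2\varepsilon}-C\Big)\|p-p^*\|^2 .$$

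Hence there is a constant $K>0$, independent of small $\varepsilon$, such that

$$x(\overline P)\subset\Omega:=\{z:\ \|z-a\|^2\le K\varepsilon\lambda(z)\}.$$

The set $\Omega$ is a closed ball of radius $O(\varepsilon)$ which contains $a$, and $\lambda\ge0$ on it.

*Step 4: The Hessian on $\Omega$.* Decompose $e\in\mathbb R^n$ as $e=tg+\eta$ with $\eta\perp g$, and put $k_e(z)=\lambda(z)t^2+\frac12\|\eta\|^2$. On $\Omega$, (A.4) and the form of $N(a)$ yield

$$g^\top Ng=(1+O(\varepsilon))\lambda,\qquad \eta^\top N\eta=(\tfrac12+O(\varepsilon))\|\eta\|^2,$$

$$|t\,\eta^\top Ng|\le C\sqrt{\varepsilon\lambda}\,|t|\,\|\eta\|\le C\sqrt\varepsilon\,k_e .$$

Let $\delta=1/20$. For all sufficiently small $\varepsilon$, all $z\in\Omega$ and all $e$, we obtain

$$(1-\delta)k_e(z)\le e^\top N(z)e\le(1+\delta)k_e(z),\qquad 0\preceq N(z)\preceq\tfrac{1+\delta}2I. \tag{A.5}$$

*Step 5: The penalty.* For $z\in\Omega$, set $\zeta(z)=z-d(z)$ and $r(z)=u(z)-\frac12\|d(z)\|^2$. Let $z$ and $z'=z+e$ belong to $\Omega$, and write $N_\tau=N(z+\tau e)$. Taylor's formula gives

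$$\begin{aligned} r(z')-r(z)-d(z)^\top(\zeta(z')-\zeta(z))&=u(z')-u(z)-d(z)^\top e-\tfrac12\|d(z')-d(z)\|^2\\ &=\int_0^1\tau\,e^\top N_\tau e\,d\tau-\frac12\Big\|\int_0^1N_\tau e\,d\tau\Big\|^2 .\end{aligned}$$

The function $k(\tau)=k_e(z+\tau e)$ is affine and nonnegative on $[0,1]$, so $\int_0^1\tau k\,d\tau\ge\frac13\int_0^1k\,d\tau$. By (A.5), we also have $\|N_\tau e\|^2\le\frac{1+\delta}2e^\top N_\tau e$. Using Jensen's inequality, the expression above is therefore at least

$$\Big(\frac{1-\delta}3-\frac{(1+\delta)^2}4\Big)\int_0^1k\,d\tau\ \ge\ 0 .$$

Lemma 2.3 provides a convex penalty with $\tilde x_R(p)=\zeta(x(p))$ for $p\in\overline P$. By (A.3),

$$\widehat F_R(p)=F(p)+V(x(p))=\Psi(a)=\max_{\overline P}\Phi . \qquad ☐$$

## References

[1] E. N. Barron and R. Jensen. Semicontinuous viscosity solutions for Hamilton–Jacobi equations with convex Hamiltonians. *Communications in Partial Differential Equations*, 15:1713–1742, 1990.

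[2] A. Ben-Tal and A. Nemirovski. Robust optimization – methodology and applications. *Mathematical Programming*, 92:453–480, 2002.

[3] M. K. Bernauer and R. Griesse. A robustification approach in unconstrained quadratic optimization. *Mathematical Programming*, 128:231–252, 2011. Numbering refers to the preprint of June 18, 2009.

[4] D. Bertsimas and M. Sim. The price of robustness. *Operations Research*, 52:35–53, 2004.

[5] T. Z. Boulmezaoud, P. Cieutat, and A. Daniilidis. Gradient flows, second-order gradient systems and convexity. *SIAM Journal on Optimization*, 28:2049–2066, 2018.

[6] T. Z. Boulmezaoud, A. Daniilidis, and T. M. Lê. A convexity criterion via the De Giorgi slope. arXiv:2606.01154, 2026.

[7] L. C. Evans. *Partial Differential Equations.* American Mathematical Society, Providence, second edition, 2010.

[8] H. Frankowska. Lower semicontinuous solutions of Hamilton–Jacobi–Bellman equations. *SIAM Journal on Control and Optimization*, 31:257–272, 1993.

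[9] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 93:273–299, 1965.

[10] R. T. Rockafellar. Characterization of the subdifferentials of convex functions. *Pacific Journal of Mathematics*, 17:497–510, 1966.

[11] A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161:307–345, 2017.

[12] E. Vilches. Proximal determination of convex functions. arXiv:2007.03798, 2020.
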